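# A Short Proof of Exact Recovery by Block Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block basis pursuit reconstructs an undersampled signal by minimizing the sum of the Euclidean norms of its blocks. Forsythe et al. showed that, without noise, it recovers every signal with at most $S$ nonzero blocks if the block isometry and orthogonality constants satisfy $\delta_S+\theta_{S,S}+\theta_{S,2S}<1$. We give a short, self-contained proof under the weaker condition $\delta_S+\theta_{S,S}<1$, which Cai and Zhang found for blocks of length one. The proof selects the $S$ blocks most correlated with the leading part of the error and applies each constant once. It needs no dual certificate, no partition of the error into groups, and no convex decomposition. Together with a standard singular value estimate, it also gives the Gaussian result of Forsythe et al. on a larger range. For fixed numbers of blocks and growing block length, recovery succeeds with probability tending to one if the signal occupies less than one ninth of the downsampled band.

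## 1. INTRODUCTION

A wideband receiver often observes a few signals of known bandwidth in subbands that are not known in advance. Each signal then contributes a block of coefficients, and the blocks lengthen as the observation time grows. In their analog-to-information study, Forsythe et al. [1, Section 5.5] proved that a convex program recovers such signals from undersampled data. They also deduced a bound on the recoverable fraction of the band. That report has no numbered theorems, and we take this guarantee, in both its deterministic and its Gaussian form, as its main theorem. Our purpose is to simplify the proof.

**Earlier Proofs** The argument in [1] follows Candès and Tao [2]. It constructs a dual vector that behaves well outside an exceptional set, and then removes that set by an infinite sequence of corrections.

Two shorter routes are known for blocks of length one, and both extend to longer blocks. The textbook route sorts the error into consecutive groups and compares each group with its predecessor [3, Theorem 6.9]; see [4, Section 15.3] for a recent account. The other route reaches the sharp condition $\delta_S+\theta_{S,S}<1$ of Cai and Zhang [5]. Its simplest form known to us is due to Xu and Xu [6], who write the tail of the error as a convex combination of sparse vectors. Cai and Zhang [7] found this decomposition independently. Block recovery guarantees under isometry conditions appear in [8, 9].

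**Selection by Correlation** The closest work is [6], and our proof begins and ends as that one does. The difference lies in the middle step, where [6] needs its decomposition theorem. We rank the remaining blocks by their correlation with the leading part of the error and keep the top $S$. A one-line inequality then does the work of the decomposition.

This inequality is classical. It is a finite form of the bathtub principle [10, Theorem 1.14], and it is the dual form of the decomposition in [6, 7]. Attention to the largest correlations is already present in the exceptional set of [2], and sums of the $S$ largest block norms are used in [11]. Our contribution is the resulting short proof, given in Section 2. We do not claim the recovery conditions as new.

**Performance Bounds** Section 3 treats Gaussian matrices. Its only outside ingredient is the singular value estimate that also underlies the calculation in [1]. More detailed analyses of Gaussian recovery with long blocks, leading to sharper thresholds, are given in [12, 13].

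## 2. BLOCK BASIS PURSUIT

### 2.1 SUMMARY OF RESULTS

Let $\Phi$ be a real or complex $p\lambda\times m\lambda$ matrix whose columns form $m$ blocks $\Phi_1,\dots,\Phi_m$ of length $\lambda$. Split vectors into blocks $f_1,\dots,f_m$ in the same way. Write $\|\cdot\|$ for the Euclidean norm and $\dagger$ for the adjoint. Given data $g$, block basis pursuit solves

$$
\min_{\Phi f'=g}\ \sum_{j=1}^m\|f'_j\|. \tag{1}
$$

Fix an integer $S$ with $1\le S\le m$. A vector is *$S$-sparse* if at most $S$ of its blocks are nonzero. We say that $f$ is *recovered* if it is the unique solution of (1) with $g=\Phi f$. For a set $T$ of block indices, $\Phi_T$ and $f_T$ consist of the blocks indexed by $T$.

**Definition 1** *The constant $\delta_S$ is the least $\delta\ge0$ such that*

$$
(1-\delta)\|c\|^2\le\|\Phi_Tc\|^2\le(1+\delta)\|c\|^2
$$

*for all $T$ with $|T|\le S$ and all $c$.*

**Definition 2** *The constant $\theta_{S,S'}$ is the least $\theta\ge0$ such that $|\langle\Phi_Tc,\Phi_Uc'\rangle|\le\theta\|c\|\|c'\|$ for all disjoint $T,U$ with $|T|\le S$, $|U|\le S'$ and all $c,c'$. Equivalently,*

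$$
\|\Phi_U^\dagger\Phi_Tc\|\le\theta\|c\|
$$

*for all such $T,U$ and all $c$.*

These are the block versions of the definitions in [2]. As printed, [1] omits the squares and the disjointness, although its argument uses the definitions above. The squares are necessary. Without them, $\Phi=\frac14(1\ \ 1\ \ 1)$ with $S=\lambda=1$ would satisfy condition (2) below despite having identical columns.

The deterministic result of [1] is that every $S$-sparse vector is recovered if

$$
\delta_S+\theta_{S,S}+\theta_{S,2S}<1. \tag{2}
$$

Since $\theta_{S,2S}\ge0$, it is contained in the following theorem.

**Theorem 1** *If $\delta_S+\theta_{S,S}<1$, then every $S$-sparse vector is recovered.*

For the Gaussian result, let $d=m/p\ge1$ be the downsampling factor and $r=S/m$ the occupied fraction of the band. Then $rd=S/p$ is the occupied fraction of the downsampled band.

**Theorem 2** *Let $\Phi$ have independent real $\mathcal N(0,1/(p\lambda))$ entries, with $p\le m$ and $rd<1/9$. Then all $S$-sparse vectors are recovered simultaneously, except with probability at most*

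$$
2\binom mS^2\exp\left(-\frac{p\lambda\,(1-3\sqrt{rd})^2}{8}\right). \tag{3}
$$

*For fixed $m,p,S$, this bound tends to zero as $\lambda\to\infty$.*

In the same limit, [1] obtains recovery when

$$
\rho(r,d)=\sum_{k=1}^3\left[(1+\sqrt{krd})^2-1\right]<1 .
$$

Since $\rho(r,d)\ge6\sqrt{rd}$, this condition implies $rd<1/36$, so Theorem 2 covers the whole range. Numerically, $\rho=1$ at $rd\approx0.012$.

### 2.2 THE DETAILS

**Lemma 1** *If some $S$-sparse vector is not recovered, then there are disjoint block sets $T,U$, with $|T|=S$ and $|U|=\min(S,m-S)$, and a vector $x\ne0$ such that*

$$
\|\Phi_Tx\|^2\le\|x\|\,\|\Phi_U^\dagger\Phi_Tx\|. \tag{4}
$$

*Proof.* Let $f$ be $S$-sparse and not recovered, with block support $F$. Then some $h\neq0$ satisfies $\Phi h=0$ and $\sum_j\|f_j+h_j\|\le\sum_j\|f_j\|$. By the triangle inequality,

$$
\sum_{j\notin F}\|h_j\|\le\sum_{j\in F}\|h_j\| .
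$$

This remains true when $F$ is replaced by a set $T$ indexing the $S$ largest blocks of $h$. Put $x=h_T$, and let $\alpha>0$ be the average norm of these $S$ blocks. The weights $a_j=\|h_j\|/\alpha$, $j\notin T$, then lie in $[0,1]$ and sum to at most $S$.

For $j\notin T$, put $b_j=\|\Phi_j^\dagger\Phi_Tx\|$. Let $U$ index the $S$ largest of these numbers, and let $\tau$ be the $S$th largest. (If there are fewer than $S$, take them all and put $\tau=0$.) A weighted sum of the $b_j$ is largest when the weight is placed on $U$:

$$
\sum_{j\notin T}a_jb_j\ \le\ S\tau+\sum_{j\notin T}a_j(b_j-\tau)\ \le\ S\tau+\sum_{j\in U}(b_j-\tau)\ =\ \sum_{j\in U}b_j . \tag{5}
$$

Since $\Phi h=0$, it follows that

$$
\|\Phi_Tx\|^2=-\sum_{j\notin T}\langle\Phi_jh_j,\Phi_Tx\rangle
\ \le\ \alpha\sum_{j\notin T}a_jb_j
\ \le\ \alpha\sum_{j\in U}b_j
\ \le\ \|x\|\,\|\Phi_U^\dagger\Phi_Tx\| . \tag{6}
$$

The last step is Cauchy–Schwarz, which gives $\alpha\le\|x\|/\sqrt S$ and $\sum_{j\in U}b_j\le\sqrt S\,\|\Phi_U^\dagger\Phi_Tx\|$. ∎

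*Proof of Theorem 1.* If recovery fails, Lemma 1 and the two definitions give $(1-\delta_S)\|x\|^2\le\theta_{S,S}\|x\|^2$ with $x\ne0$. Hence $\delta_S+\theta_{S,S}\ge1$. ∎

### 2.3 CONNECTING THE PROOF TO EARLIER ARGUMENTS

The constants control only a few blocks at a time, whereas the error may occupy all $m$. Table 1 shows how each argument bridges this gap.

**TABLE 1. The step that passes from a few blocks to all blocks.**

| Argument | What must be constructed and proved | Condition reached |
|---|---|---|
| Dual certificate [1, 2] | A dual vector with an exceptional set, then a convergent series of corrections | $\delta_S+\theta_{S,S}+\theta_{S,2S}<1$ |
| Sorted partition [3] | A sequence of groups, a norm comparison between neighboring groups, and a sum of orthogonality estimates | $\delta_S+2\theta_{S,S}<1$ |
| Convex decomposition [6] | A recursive construction of sparse vectors and convex weights, then an average of orthogonality estimates | $\delta_S+\theta_{S,S}<1$ |
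| Section 2.2 | One set $U$ and inequality (5) | $\delta_S+\theta_{S,S}<1$ |

The partition argument is usually stated for $\delta_{2S}<1/3$. The table records what it gives when the two constants are kept separate. It is the nearest to ours in length, but its comparison of neighboring groups brings the leading blocks into the estimate for the tail, which costs a factor of two. Selecting $U$ removes both the groups and that loss.

The constant $1$ in Theorem 1 is optimal, as is known from [5] for $\lambda=1$. For any $S$ and $\lambda$, take $m=p=2S$ and $\Phi=I-uu^\dagger$, where $u$ is a unit vector with equal entries. Then $\Phi^\dagger\Phi=I-uu^\dagger$, so $\delta_S=\theta_{S,S}=1/2$. The first half of $u$ and the negative of its second half, each padded with zeros, are $S$-sparse and have the same data and the same objective value.

Lemma 1 also gives a short proof of the condition $\delta_{2S}<1/\sqrt2$ from [7, 9].

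**Corollary 1** *If $\delta_{2S}<1/\sqrt2$, then every $S$-sparse vector is recovered.*

*Proof.* Suppose recovery fails, and take $T,U,x$ from Lemma 1, scaled so that $\|x\|=1$. The Hermitian matrix $\Phi_{T\cup U}^\dagger\Phi_{T\cup U}-I$ has norm at most $\delta_{2S}$. It maps $x$, padded with zeros, to the vector with parts $v=\Phi_T^\dagger\Phi_Tx-x$ and $w=\Phi_U^\dagger\Phi_Tx$. By (4), we have $1-\|v\|\le\|\Phi_Tx\|^2\le\|w\|$. Therefore $1\le\|v\|+\|w\|\le\sqrt2\,\delta_{2S}$. ∎

### 2.4 THE NOISY CASE

No guarantee in noise is claimed in [1]. Keeping one more term in (6) gives a block version of the stability bound in [5].

**Corollary 2** *Suppose that $\delta_S+\theta_{S,S}<1$, that $f$ is $S$-sparse, and that $\|\Phi f-g\|\le\epsilon$. If $f'$ minimizes $\sum_j\|f'_j\|$ subject to $\|\Phi f'-g\|\le\epsilon$, then*

$$
\|f'-f\|\le\frac{2\sqrt{2(1+\delta_S)}}{1-\delta_S-\theta_{S,S}}\ \epsilon .
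$$

*Proof.* Put $h=f'-f$, and assume $h\neq0$. Since $f$ is feasible, $\sum_j\|f_j+h_j\|\le\sum_j\|f_j\|$ and $\|\Phi h\|\le2\epsilon$. Define $T,x,\alpha,a_j,U$ as in the proof of Lemma 1. That proof used $\Phi h=0$ only for the equality in (6), whose right side now gains the term $\langle\Phi h,\Phi_Tx\rangle$. Thus

$$
(1-\delta_S)\|x\|^2\le\theta_{S,S}\|x\|^2+2\epsilon\sqrt{1+\delta_S}\,\|x\| .
$$

Also $\sum_{j\notin T}\|h_j\|^2=\alpha^2\sum_{j\notin T}a_j^2\le S\alpha^2\le\|x\|^2$, so $\|h\|\le\sqrt2\,\|x\|$. The two inequalities give the claim. ∎

## 3. PERFORMANCE BOUNDS FOR GAUSSIAN MATRICES

We use the following estimate of Davidson and Szarek [14, Theorem II.13]. If $G$ is an $N\times n$ matrix of independent real standard Gaussians, with $N\ge n$, then for $t>0$ each of the events

$$
\sigma_{\min}(G)\le\sqrt N-\sqrt n-t,\qquad \sigma_{\max}(G)\ge\sqrt N+\sqrt n+t \tag{7}
$$

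has probability at most $e^{-t^2/2}$.

*Proof of Theorem 2.* Put $y=\sqrt{S/p}<1/3$. Fix disjoint block sets $T,U$ of size $S$. Almost surely $\Phi_T$ has full column rank. Let $Q_T$ be the matrix obtained by orthonormalizing its columns. Since $\Phi_U$ is independent of $Q_T$, the $S\lambda\times S\lambda$ matrix $\Phi_U^\dagger Q_T$ has independent $\mathcal N(0,1/(p\lambda))$ entries.

Apply (7) to $\sqrt{p\lambda}\,\Phi_T$ and to $\sqrt{p\lambda}\,\Phi_U^\dagger Q_T$, with $t=\sqrt{p\lambda}\,(1-3y)/2$. Except with probability at most $2e^{-t^2/2}$,

$$
\sigma_{\max}(\Phi_U^\dagger Q_T)<\frac{1+y}{2}<\sigma_{\min}(\Phi_T). \tag{8}
$$

When (8) holds, every $x\ne0$ satisfies

$$
\|x\|\,\|\Phi_U^\dagger\Phi_Tx\|\le\sigma_{\max}(\Phi_U^\dagger Q_T)\,\|x\|\,\|\Phi_Tx\|<\|\Phi_Tx\|^2 ,
$$

where the first inequality uses $\Phi_Tx=Q_TQ_T^\dagger\Phi_Tx$. So (4) is impossible for this pair.

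Because $2S\le m$, both sets supplied by Lemma 1 have size $S$. A union bound over the at most $\binom mS^2$ pairs gives (3). ∎

## 4. SUMMARY

If block basis pursuit fails on an $S$-sparse vector, the failure is visible on two disjoint sets of at most $S$ blocks. One holds the largest blocks of the error, and the other holds the blocks most correlated with their response. This observation, expressed by (4), proves the deterministic theorem of [1] without the term $\theta_{S,2S}$. With a standard singular value estimate, it also proves the Gaussian result of [1] for long blocks on the larger range $rd<1/9$.
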